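\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}

\title{Periodic Node Schedulers for Pavlov Dynamics: PSPACE-Completeness and Doubly Exponential Worst-Case Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Agents on the $n$ nodes of a graph play Prisoner's Dilemma using the win-stay lose-shift rule. At each step a scheduler names one agent, who plays a random neighbor. Istrate, Marathe and Ravi proved that if the scheduler repeats one permutation of the agents, then everybody eventually cooperates with probability one, on every graph without isolated nodes.

We show that the situation changes completely when the scheduler cycles through $K$ permutations, for a sufficiently large absolute constant $K$. Such a scheduler is nonadaptive and 2-fair, and it still names every agent once per round. On an explicit family of trees of maximum degree 10:
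\begin{itemize}
\item It is PSPACE-complete to decide whether a given scheduler of this kind leads to cooperation almost surely from every initial configuration.
\item Some of these schedulers do so, but with high probability take $2^{2^{\Omega(n)}}$ steps from a uniformly random initial configuration. This is optimal up to the constant in the top exponent. With one permutation, or with random scheduling, the expected time on graphs of bounded degree is $2^{O(n)}$.
\end{itemize}
Both results also hold, on other graphs of bounded degree, for schedulers that name every agent exactly twice per period.
\end{abstract}

\section{Introduction}

A model of interacting agents has to say in which order the agents act, and its conclusions may depend on this choice \cite{HG93}. Istrate, Marathe and Ravi \cite{IMR} proposed to measure this dependence by handing the order to an adversary. One starts from a theorem about random scheduling and looks for conditions on the scheduler that are necessary and sufficient for the theorem to survive.

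Their test case was the emergence of cooperation in Iterated Prisoner's Dilemma under the win-stay lose-shift, or Pavlov, rule. Suppose that the adversary selects one player and the opponent is a random neighbor. They showed that an adversary who repeats a fixed permutation cannot stop cooperation. They also gave a less fair periodic schedule on a star that does stop it. Two questions arise about periodic schedules in general.
\begin{enumerate}
\item {\em Is there a usable criterion for the schedules that lead to cooperation?} There is reason to hope for one. The Pavlov rule is linear over $\mathbb{Z}_2$, and for the stronger adversary who selects both players the criterion is that a certain matrix be nilpotent \cite{IMR}. This can be checked in polynomial time.
\item {\em If a schedule cannot prevent cooperation, for how long can it postpone it?} The convergence proofs in \cite{IMR} exhibit short sequences of lucky choices that end all defection. If such sequences existed whenever convergence holds, the delay would be at most exponential.
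\end{enumerate}

We answer both questions. There is no polynomial-time criterion unless $\mathrm{P}=\mathrm{PSPACE}$, and the delay can be doubly exponential. These statements already hold for two modest relaxations of a fixed permutation. In the first, every agent acts once per round and the order cycles through a large but constant number of permutations. In the second, every agent acts twice per period instead of once.

\section{Preliminaries}

We begin with the trees used in the main construction. The {\bf comb} of length $N\ge2$ consists of a path on $N$ vertices, the {\em spine}, and one further vertex, a {\em tooth}, attached to each spine vertex. The $i$th spine vertex and its tooth have {\em position} $i$. The tree $T_N$ is obtained by attaching seven leaves $u_1,\dots,u_7$ to every vertex $u$ of the comb. It has $n=16N$ nodes and maximum degree at most 10. A comb vertex together with its seven leaves is a {\em cell}, and the comb vertex is the {\em hub} of the cell. A cell is named after its hub.

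\subsection{Basic model}

Let $G$ be a graph with $n$ nodes, none of them isolated. A {\em configuration} gives every node $v$ a label $x(v)\in\mathbb{Z}_2$, where 0 means cooperation and 1 means defection. When two adjacent nodes $v,w$ play, both labels are replaced by $x(v)+x(w)$. All sums of labels are taken modulo 2. The all-zero configuration $\zero$ is absorbing, and the {\em convergence time} is the number of steps needed to reach it.

A {\em schedule} is an infinite sequence of nodes. At step $t$ its $t$th node {\em moves}: it picks a neighbor uniformly at random, independently of everything else, and plays with it. A schedule is {\em stabilizing} if, from every initial configuration, $\zero$ is reached with probability one.

As in the scheduler-luck games of \cite{DIM}, it helps to imagine that the partners are chosen by a player called {\em luck}. We say that luck {\em can} achieve an outcome if some finite sequence of partner choices produces it.

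\subsection{The base-case result}

Our starting point is the following result \cite[Theorems 5 and 6 of the arXiv version]{IMR}, proved there first for stars and then in general.
\begin{quote}
{\em On a graph without isolated nodes, every schedule that repeats a fixed permutation of the nodes is stabilizing.}
\end{quote}

\subsection{Types of scheduler}

A schedule is {\em $b$-fair} if no node moves more than $b$ times between two consecutive moves of another node. The schedules in the base-case result are the 1-fair ones. A {\em periodic} schedule repeats a finite word over the nodes, called its {\em period}. It is nonadaptive, since it never looks at the configuration. As an input to an algorithm, it is given by writing out the period. We study two kinds.
\begin{itemize}
\item A {\em sweep schedule of width $K$} has period $\pi_1\pi_2\cdots\pi_K$, where each $\pi_i$ is a permutation of the nodes. Each permutation is called a {\em round}.
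\item A {\em two-fold schedule} has a period in which every node occurs exactly twice.
\end{itemize}
Both kinds are 2-fair. Indeed, two consecutive moves of a node lie in consecutive rounds in the first case, and are less than a period apart in the second.

\subsection{Summary of results}

\begin{itemize}
\item Stabilizing periodic schedules can be recognized in polynomial space. If the period has polynomial length, their expected convergence time is $2^{2^{O(n)}}$ (Theorem~\ref{thm:upper}).
\item The recognition problem is PSPACE-complete
\begin{enumerate}
\item for sweep schedules of a suitable constant width on the trees $T_N$ (Theorem~\ref{thm:sweep}), and
\item for two-fold schedules on graphs of a suitable constant maximum degree (Theorem~\ref{thm:twofold}).
\end{enumerate}
\item Each of these two classes contains stabilizing schedules with convergence time $2^{2^{\Omega(n)}}$ (Theorem~\ref{thm:slow}). On graphs of bounded degree, 1-fair and random scheduling both take expected time $2^{O(n)}$ (Theorem~\ref{thm:base}).
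\end{itemize}

\subsection{Related work}

The closest work is \cite{IMR}. Besides the base-case result, it shows that convergence can be prevented by a 3-fair nonadaptive schedule on a star and by a 2-fair adaptive scheduler on a triangle. It also shows that no boundedly fair node scheduler prevents convergence on a graph with a perfect matching. We take from that paper the linear view of the dynamics and the decomposition into stars used in Theorem~\ref{thm:base}.

When a uniformly random edge plays at each step, Dyer et al.\ \cite{DGGIJ} proved that the convergence time is $O(n\log n)$ on the cycle and exponential on the complete graph. Mossel and Roch \cite{MR} proved exponential lower bounds on certain expanders and trees of bounded degree. We know of no earlier example for this dynamics in which convergence is almost sure but doubly exponentially slow, and of no earlier hardness result for it.

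PSPACE-hardness is known for several network dynamics with nonlinear rules. Chatterjee et al.\ \cite{CIJS} proved it for the spatial Prisoner's Dilemma in which agents imitate their most successful neighbor. Goles et al.\ \cite{GMST} and R\'{\i}os-Wilson and Theyssier \cite{RT} showed that a change of update schedule can make prediction PSPACE-complete in otherwise tractable networks, such as majority networks. These systems are deterministic. A deterministic linear system can be predicted by matrix powering, so in our setting the hardness has to come from the choice of partners.

Our problem is a special case of matrix mortality over $\mathbb{Z}_2$, which asks whether some product of given matrices vanishes. For nonnegative matrices it is known that the shortest vanishing product can be exponentially long (see \cite{Ryz}). There, no cancellation occurs and a single choice selects an arbitrary matrix. Here sums cancel, and each choice affects only two labels. Finally, our encoding of computations by synchronized walks (Lemma~\ref{lem:walks}) is standard, in the spirit of Kozen \cite{Koz} and Orlin \cite{Orl}.

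\section{Periodicity in scheduling}

We first record upper bounds that hold for all periodic schedules.

\begin{theorem}\label{thm:upper}
The following hold for periodic schedules with a period of length $\ell$ on graphs with $n$ nodes.
\begin{enumerate}
\item A schedule is stabilizing if and only if luck can reach $\zero$ from every initial configuration.
\item A stabilizing schedule has expected convergence time at most $\ell\,2^n\,n^{\ell 2^n}$.
\item Deciding whether a schedule is stabilizing is in PSPACE.
\end{enumerate}
\end{theorem}

\begin{proof}
The condition in (i) is clearly necessary. Suppose that it holds. A shortest play leading to $\zero$ does not visit the same configuration at the start of two periods, so it lasts at most $2^n$ periods. Hence each block of $2^n$ periods ends in $\zero$ with probability at least $n^{-\ell2^n}$, whatever happened before. This proves (i) and (ii). For (iii), go through all initial configurations. For each one, a play leading to $\zero$ can be guessed step by step in polynomial space, and $\mathrm{NPSPACE}=\mathrm{PSPACE}$ by Savitch's theorem \cite{Sav}. \qed
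\end{proof}

Our constructions rest on three immediate consequences of the update rule.
\begin{description}
\item[(F1)] A leaf has no choice of partner. When distinct leaves of a node move in succession, the node accumulates their labels and each leaf is left holding the running sum.
\item[(F2)] If a leaf moves twice, and no other game involves its neighbor in between, then both nodes end with label 0.
\item[(F3)] A node that moves while its label is 0 acquires the label of its partner and changes no other label.
\end{description}

\begin{example}\label{ex:star}
On the star with center $h$ and leaves $1,\dots,5$, alternate the rounds $(5,2,1,3,h,4)$ and $(4,2,3,1,h,5)$. Let leaves 2 and 3 be the initial defectors. Among the leaves $1,2,3$, the set of defectors becomes $\{1,2\}$ in the first round and $\{2,3\}$ again in the second. The center has label 0 whenever it moves, and what it acquires is erased by the double move of leaf 4 or leaf 5. So this pattern repeats forever.
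\end{example}

In the example, a star stores one bit in spite of the random moves of its center. We next make many such stars communicate.

\section{The Power of Sweep Schedulers}\label{sec:sweep}

\begin{theorem}\label{thm:sweep}
There is a constant $K$ such that it is PSPACE-complete to decide, given $T_N$ and a sweep schedule of width $K$ on it, whether the schedule is stabilizing. It is even PSPACE-hard to distinguish stabilizing schedules from those under which a given configuration with two defectors can never reach $\zero$.
\end{theorem}

Membership in PSPACE is part of Theorem~\ref{thm:upper}. The proof of hardness has four components.
\begin{enumerate}
\item Every cell can store one bit without error.
\item Sweeps can carry out three instructions on these bits. One of them lets luck preserve either of two bits, but never both.
\item It is PSPACE-hard to decide whether $k$ tokens can walk to their destinations in lockstep while avoiding certain conflicts.
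\item A program with $k$ registers arranged in a ring forces luck to find such walks. A register can only be turned off by a token sent from the previous register, so the last registers to be turned off must be turned off together.
\end{enumerate}

\subsection{Storing a bit}

All our rounds have the following form. First one leaf of every cell moves, its {\em opening leaf}. Then comes the {\em body} of the round. Finally another leaf of every cell moves, its {\em closing leaf}. The closing leaf of a cell is its opening leaf in the next round. By (F2), at the start of every body except possibly the very first, all hubs and all opening leaves have label 0.

Rounds are grouped into {\em phases}. A phase consists of one {\em active round} followed by six {\em cleaning rounds}. In the active round every cell opens with leaf 4 and closes with leaf 6. The start of the body of an active round is a {\em checkpoint}. A configuration is {\em standard} if, in every cell, leaves 2 and 3 have the same label and the other six nodes have label 0. The common label is the {\em value} of the cell. A standard initial configuration is still unchanged at the first checkpoint.

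In the body of a cleaning round the cells are treated one after another. Table~\ref{tab:clean} gives the order within a cell. There $h$ denotes the hub, $i$ the $i$th leaf and $x_i$ its label. The parameter $j\in\{1,2,3\}$ is chosen separately for each cell and phase.

\begin{table}
\centering
\begin{tabular}{|c|c|l|c|l|}\hline
round & opens & \ body & closes & \ at the start of the next body\\ \hline\hline
1 & 6 & \ $h,4,(j,\dots,1),(j{+}1,\dots,3),5$\ \ & 7 & \ $x_1+x_4=p$,\ \ $x_6=x_7=0$\\ \hline
2 & 7 & \ $6,h,2,4,1,3$ & 5 & \ $x_1+x_2=p$,\ \ $x_5=x_6=x_7=0$\\ \hline
3 & 5 & \ $h,4,6,2,1,7$ & 3 & \ $x_4=x_6=\alpha$,\ \ $x_1=x_7=\alpha+p$,\\
 & & & & \ $x_3=x_5=0$\\ \hline
4 & 3 & \ $4,1,5,6,7,h$ & 2 & \ $x_1=x_5=p$,\ \ $x_2=x_3=x_7=0$\\ \hline
5 & 2 & \ $7,1,3,5,h,4$ & 6 & \ $x_1=x_3=p$,\\
 & & & & \ $x_2=x_5=x_6=x_7=0$\\ \hline
6 & 6 & \ $5,7,3,2,1,h$ & 4 & \ $x_2=x_3=p$,\ \ all others 0\\ \hline
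\end{tabular}
\medskip
\caption{The cleaning rounds in one cell. The bit $\alpha$ is arbitrary.}
\label{tab:clean}
\end{table}

\begin{lemma}\label{lem:clean}
Whatever the labels are at the end of the body of an active round, and whatever luck does, the configuration at the next checkpoint is standard. The value of a cell is then $p=x_1+\dots+x_j$, where the labels are taken at the end of that body.
\end{lemma}

\begin{proof}
We verify the last column of the table using (F1). Along the way we check that a hub has label 0 whenever it moves. By (F3), its move then affects neither its own leaves nor any other cell. In particular the opening leaf of a round stays 0. The closing leaf becomes 0 by (F2).

In rounds 1--3 the hub moves first, or after a leaf with label 0. In round 1 the leaves $j,\dots,1$ directly follow leaf 4, so the new labels of leaves 4 and 1 differ by $p$. In round 2 the leaves $4,1$ directly follow leaf 2, so the new labels of leaves 2 and 1 differ by $p$. In round 3 let $\alpha$ be the new label of leaf 4. Leaf 6 copies $\alpha$, the leaves $2,1$ add $p$, and leaf 7 copies $\alpha+p$.

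In rounds 4, 5 and 6 the running sums before the move of the hub are
\[
(\alpha,\,p,\,p,\,\alpha+p,\,0),\qquad (0,\,p,\,p,\,0),\qquad (0,\,0,\,p,\,p,\,0),
\]
respectively. Each list ends in 0 and gives the labels stated in the table. \qed
\end{proof}

\subsection{Computing with stored bits}

The body of an active round begins with leaves 5 and 7 of all cells, which has no effect on a standard configuration. It remains to order the nodes $u,u_1,u_2,u_3$ of every cell $u$. We partition the cells among {\em operations} of five types, each given by a word.
\[
\begin{array}{ll}
\op{Keep}(u): & u_2\;u_1\;u_3\;u\\
\op{Erase}(u): & u_1\;u_2\;u_3\;u\\
\op{Load}(u,v): & u_2\;v\;v_1\;v_2\;v_3\;u_1\;u_3\;u\\
\op{Push}(v,u): & u\;u_1\;v_2\;v\;u_2\;u_3\;v_1\;v_3\\
\op{Gate}(v,u,w):\quad & w\;w'\;u\;u_2\;v_2\;v_1\;v\;v_3\;w_1\;w_2\;w_3\;u_1\;u_3\;w'_1\;w'_2\;w'_3
\end{array}
\]
In $\op{Load}$ and $\op{Push}$ the cells $u,v$ are adjacent. In $\op{Gate}$, $v$ is a spine cell, $u$ is its tooth, and $w,w'$ are its neighbors on the spine. If $v$ is an end of the spine, the nodes of $w'$ are omitted. In the cleaning rounds we take $j=2$ for the cell $u$ of a $\op{Push}$, $j=3$ for the cell $v$ of a $\op{Gate}$, and $j=1$ otherwise.

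We require that no two different operations of the last three types contain adjacent cells. The $\op{Load}$ and $\op{Gate}$ words are scheduled first, then the $\op{Keep}$ and $\op{Erase}$ words, and then the $\op{Push}$ words.

\begin{lemma}\label{lem:ops}
If the configuration at a checkpoint is standard, the values at the next checkpoint are as follows. All partner choices mentioned are those of the active round.
\begin{enumerate}
\item $\op{Keep}(u)$ preserves the value of $u$, and $\op{Erase}(u)$ sets it to 0.
\item Suppose that $v$ has value 0. Then $\op{Load}(u,v)$ preserves the value of $u$. The cell $v$ receives this value if hub $v$ picks hub $u$, and has value 0 otherwise.
\item $\op{Push}(v,u)$ adds the value of $v$ to that of $u$ if hub $v$ picks hub $u$, and preserves the value of $u$ otherwise.
\item Suppose that $v,u$ have values $p,q$ and that $w,w'$ have value 0. After $\op{Gate}(v,u,w)$ the values of $(w,v)$ are $(p,0)$, $(0,q)$ or $(0,0)$. Luck can obtain either of the first two outcomes.
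\end{enumerate}
Nothing is claimed about the new value of $v$ in (iii), or of $u$ and $w'$ in (iv).
\end{lemma}

\begin{proof}
The computations below show that the only hubs that can move with label 1 are the hubs $v$ of $\op{Gate}$ and $\op{Push}$ operations. In a $\op{Gate}$, all neighbors of $v$ belong to the operation. In a $\op{Push}$, $v$ may alter the hub of a $\op{Keep}$ or $\op{Erase}$ cell. The word of that cell is already over, so its leaves $1,2,3$ are unaffected. Thus every word finds its cells as they were at the checkpoint. Moreover, during a $\op{Load}$ or $\op{Gate}$ word all neighboring hubs outside the operation have label 0, because their words come later. By Lemma~\ref{lem:clean} it suffices to compute $x_1+\dots+x_j$ at the end of each word.

(i) If $u$ has value $p$, the running sums are $p,p,0$ for $\op{Keep}$ and $0,p,0$ for $\op{Erase}$. So $u_1$ ends with $p$ and 0 respectively, and the hub moves with label 0.

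(ii) When hub $v$ moves it has label 0, hub $u$ holds the value of $u$, and all other neighbors of $v$ have label 0. The leaf $v_1$ records what $v$ acquires. The cell $u$ behaves as in $\op{Keep}$.

(iii) Let $p,q$ be the values of $v,u$. Hub $u$ moves with label 0 and acquires some bit $\alpha$, which $u_1$ records. Then hub $v$ gets label $p$ and moves. Put $\varepsilon=1$ if it picks $u$, and $\varepsilon=0$ otherwise. Hub $u$ now holds $\alpha+\varepsilon p$, so $u_2$ ends with $\alpha+\varepsilon p+q$. The labels of $u_1$ and $u_2$ add up to $q+\varepsilon p$.

(iv) The hubs $w,w'$ see only zeros when they move, so they keep label 0. Hub $u$ acquires 0 or $q$. After the move of $u_2$ it holds some $q'\in\{0,q\}$, and $q'=q$ if it picked $v$. After the moves of $v_2$ and $v_1$, the four nodes $v,v_1,v_2,v_3$ all have label $p$, so the sum $\Sigma$ of their labels is 0. Now hub $v$ moves.
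\begin{itemize}
\item If it picks one of $v_1,v_2,v_3$, two of the four labels change from $p$ to 0, and $\Sigma=0$.
\item If it picks another leaf, $w$ or $w'$, that node receives $p$. The four labels are unchanged, and $\Sigma=0$.
\item If it picks $u$, then $\Sigma=q'$.
\end{itemize}
The move of $v_3$ adds the label of $v$ to that of $v_3$, after which the labels of $v_1,v_2,v_3$ add up to $\Sigma$. Finally $w_1$ records $p$ if $v$ picked $w$, and 0 otherwise. So the outcome is $(p,0)$ if $v$ picks $w$, it is $(0,q')$ if $v$ picks $u$, and it is $(0,0)$ otherwise. \qed
\end{proof}

From now on the teeth serve as Boolean variables, and the spine carries values between them. A cell for which no operation is mentioned performs $\op{Keep}$.

\begin{lemma}\label{lem:instr}
Suppose that the configuration is standard and that all spine cells have value 0. Let $a,b$ be distinct teeth with values $p,q$, joined by a path through $m$ spine cells. Each of the following instructions can be carried out by a fixed sequence of at most $2m+4$ phases, after which the spine has value 0 and the other teeth are unchanged.
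\begin{enumerate}
\item $\op{clear}(a)$ sets $a$ to 0.
\item $\op{add}(a,b)$ replaces $(p,q)$ by $(p,q+\varepsilon p)$. The bit $\varepsilon$ depends only on partner choices made in this instruction, and $0<\Pr[\varepsilon=1]\le1/2$.
\item $\op{test}(a,b)$ replaces $(p,q)$ by $(p,0)$, $(0,q)$ or $(0,0)$. Luck can obtain either of the first two outcomes.
\end{enumerate}
Several instructions can be carried out simultaneously if the intervals of positions spanned by their teeth are at pairwise distance at least 4.
\end{lemma}

\begin{proof}
For (i) use $\op{Erase}(a)$. Let $a=u^0,u^1,\dots,u^m,b$ be the path in the comb, and note that $m\ge2$. Both other instructions begin with the $m$ phases $\op{Load}(u^0,u^1),\dots,\op{Load}(u^{m-1},u^m)$. After them $u^m$ has value $p$ if each $u^i$ picked $u^{i-1}$ when it was loaded, and value 0 otherwise.

For (ii), continue with $\op{Push}(u^m,b)$ and then erase $u^1,\dots,u^m$. Put $\varepsilon=1$ exactly when each $u^i$ picked $u^{i-1}$ as above and $u^m$ picked $b$ in the $\op{Push}$.

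For (iii), erase $u^0,\dots,u^{m-1}$ and apply $\op{Gate}(u^m,b,u^{m-1})$. Erase $b$ and the cell $w'$ of the gate. Return the two outputs to the teeth by $\op{Load}(u^m,b)$, followed by $\op{Load}(u^{m-1},u^{m-2}),\dots,\op{Load}(u^1,u^0)$. Finally erase $u^1,\dots,u^m$. Each $\op{Load}$ delivers either its input or 0, and luck can make it deliver its input. The claim therefore follows from Lemma~\ref{lem:ops}(iv).

An instruction uses only cells within one position of its interval. So instructions at distance at least 4 use disjoint and nonadjacent sets of cells. \qed
\end{proof}

\subsection{A hard problem about walks}

A {\em walk system} consists of disjoint digraphs $D_i$, $i\in\mathbb{Z}_k$, with $k\ge2$, and a set of {\em conflicts}. Each $D_i$ has two distinct distinguished vertices: the {\em source} $s_i$, with no incoming arc, and the {\em sink} $f_i$, with no outgoing arc. A conflict is an unordered pair consisting of a vertex of some $D_i$ and a vertex of $D_{i+1}$. A {\em solution of length $L$} is a family of walks
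\[
s_i=z_i^0,\;z_i^1,\;\dots,\;z_i^L=f_i\quad\mbox{in }D_i\qquad(i\in\mathbb{Z}_k)
\]
such that no pair $\{z_i^t,z_{i+1}^t\}$ is a conflict.

In a solution, sources occur exactly at time 0 and sinks exactly at time $L$. Adding the following conflicts therefore does not change the set of solutions, and we always assume that they are present.
\begin{description}
\item[(C)] The source $s_i$ conflicts with every vertex of $D_{i\pm1}$ other than $s_{i\pm1}$. The sink $f_i$ conflicts with every vertex of $D_{i\pm1}$ other than $f_{i\pm1}$.
\end{description}

\begin{lemma}\label{lem:walks}
There is a constant $d$ such that the following hold for walk systems in which every $D_i$ has at most $d$ vertices.
\begin{enumerate}
\item It is PSPACE-hard to decide whether a solution exists.
\item For every $k\ge2$ there is such a system with $k$ digraphs that has a solution, but none of length less than $2^k$.
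\end{enumerate}
\end{lemma}

\begin{proof}
Fix a deterministic one-tape Turing machine that stays within $k$ tape squares, the first and last of which are marked. Write its configurations as strings $c_0\cdots c_{k-1}$ over a finite alphabet $\Gamma$, with the state attached to the scanned square. The $i$th symbol of the next configuration is $\varphi(c_{i-1},c_i,c_{i+1})$ for a fixed function $\varphi$, where $c_{-1}=c_k=\#$. A halting configuration is its own successor. Let $A$ and $B$ be two configurations.

Besides $s_i$ and $f_i$, the vertices of $D_i$ are all triples $(\alpha,\beta,\gamma)$ that occur as the window $(c_{i-1},c_i,c_{i+1})$ of some string in $\Gamma^k$. There is an arc from $(\alpha,\beta,\gamma)$ to each triple of $D_i$ with middle symbol $\varphi(\alpha,\beta,\gamma)$. There is also an arc from $s_i$ to the $i$th window of $A$, and one from the $i$th window of $B$ to $f_i$. For $0\le i\le k-2$, the triples $(\alpha,\beta,\gamma)$ of $D_i$ and $(\alpha',\beta',\gamma')$ of $D_{i+1}$ conflict unless $(\beta,\gamma)=(\alpha',\beta')$.

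A conflict-free choice of one triple in each $D_i$ is the list of windows of a single string. By induction on time, the solutions of length $L$ correspond to the computations that lead from $A$ to $B$ in $L-2$ steps.

For (i), take a machine that decides a PSPACE-complete language on inputs padded with polynomially many blanks. Let it erase its tape and return to the first square before accepting, so that the accepting configuration $B$ is unique. For (ii), take a machine that counts through all $k$-bit strings and then halts, and let $B$ be its last configuration. \qed
\end{proof}

\subsection{The reduction}\label{sec:reduction}

Take a walk system as in Lemma~\ref{lem:walks} and any $N\ge(2d+1)k$. We use one variable $r_i$, called a {\em register}, for each $i\in\mathbb{Z}_k$, and two variables $z,z'$ for each vertex $z$ of the system. One period of the schedule executes the following seven stages. The order of the instructions within a stage plays no role in the proofs.
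\begin{center}
\begin{tabular}{ll}
1.\ \ & $\op{add}(r_i,s_i)$ for every $i$;\\
2. & $\op{test}(y,z)$ for every conflict $\{y,z\}$;\\
3. & $\op{add}(f_i,r_{i+1})$ for every $i$;\\
4. & $\op{add}(y,z')$ for every arc $(y,z)$;\\
5. & $\op{clear}(z)$ for every vertex $z$;\\
6. & $\op{add}(z',z)$ for every vertex $z$;\\
7. & in one phase, erase all cells except the registers and the variables $z$.
\end{tabular}
\end{center}
A variable $z$ with value 1 represents a token on the vertex $z$. Stage 1 launches tokens, stage 2 enforces the conflicts, stage 3 delivers tokens, and stages 4--7 move them along arcs.

The width of the schedule can be kept constant. Give the variables belonging to $i$ a block of $2d+1$ consecutive teeth, and arrange the blocks in the order $0,k-1,1,k-2,\dots$. Blocks that are consecutive in $\mathbb{Z}_k$ are then at most two places apart, so every instruction spans at most $3(2d+1)$ positions. Each instruction is thus within distance 3 of a bounded number of other instructions of its stage. Greedy coloring splits each of the stages 1--6 into a bounded number of batches, and each batch takes a bounded number of phases by Lemma~\ref{lem:instr}. All these bounds depend only on $d$. Adding phases in which every cell performs $\op{Keep}$, we obtain a sweep schedule whose width $K$ is an absolute constant. It can be computed in polynomial time.

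Values at the start or end of a period always refer to the corresponding checkpoint. Call a standard configuration {\em proper} if only registers and variables $z$ can have value 1. A {\em register configuration} is a proper configuration in which all variables $z$ are 0 as well. By Lemma~\ref{lem:clean} and stage 7, the configuration at the end of every period is proper, whatever the initial configuration was.

\begin{lemma}\label{lem:complete}
If the walk system has a solution, the schedule is stabilizing.
\end{lemma}

\begin{proof}
We apply Theorem~\ref{thm:upper}(i). After one period the configuration is proper. In the second period luck takes $\varepsilon=0$ in every $\op{add}$, which leads to a register configuration.

Let $(z_i^t)$ be a solution of length $L$, and let $I$ be any set of indices $i$ with $r_i=1$. We claim that in $L+1$ periods, numbered $t=0,\dots,L$, luck can flip exactly the registers $r_{i+1}$ with $i\in I$ and return to a register configuration. For each $i\in I$ it takes $\varepsilon=1$
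\begin{itemize}
\item in $\op{add}(r_i,s_i)$ when $t=0$;
\item in $\op{add}(y,z')$ and $\op{add}(z',z)$, where $(y,z)=(z_i^t,z_i^{t+1})$, when $t<L$;
\item in $\op{add}(f_i,r_{i+1})$ when $t=L$.
\end{itemize}
It takes $\varepsilon=0$ everywhere else. By induction, the tokens after stage 1 of period $t$ are on the vertices $z_i^t$, $i\in I$. No two of these conflict, so every $\op{test}$ has an argument equal to 0, and luck can leave both arguments unchanged. This proves the claim.

If all registers are 0 we are done. If some but not all are 1, there is an $i$ with $r_i=1$ and $r_{i+1}=0$, and taking $I=\{i\}$ increases the number of ones. Once all registers are 1, taking $I=\mathbb{Z}_k$ leads to $\zero$. \qed
\end{proof}

For the converse, let $Z_t$ be the set of vertices $z$ whose variable is 1 after stage 2 of period $t$, for $t=1,2,\dots$

\begin{lemma}\label{lem:sound}
Suppose that a play starts from a nonzero register configuration and that all registers are 0 at the end of period $t^*$. Then there are $\sigma<\tau\le t^*$ and a solution $(z_i^t)$ of length $\tau-\sigma$ with $z_i^t\in Z_{\sigma+t}$ for all $i$ and $t$.
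\end{lemma}

\begin{proof}
The program has the following four properties.
\begin{description}
\item[(a)] $Z_t$ contains no conflict. Indeed, a $\op{test}$ leaves one of its arguments at 0 and never turns a 0 into a 1.
\item[(b)] If $z\in Z_t$ is not a source, then $t>1$ and there is an arc $(y,z)$ with $y\in Z_{t-1}$. This follows from stages 4--7.
\item[(c)] If $s_i\in Z_t$, then $r_i=1$ at the start of period $t$. Indeed, $s_i$ has no incoming arc, so it is 0 at the start of every period.
\item[(d)] The register $r_i$ changes during period $t$ only if $f_{i-1}\in Z_t$.
\end{description}
Some register changes during the play. By (d), there is a last period $\tau\le t^*$ for which $Z_\tau$ contains a sink.

Suppose that $f_i\in Z_\tau$. Applying (b) repeatedly, we obtain a period $\sigma_i<\tau$ and a walk $W_i$ from $s_i$ to $f_i$, indexed by the times $\sigma_i,\dots,\tau$, whose vertex at time $t$ lies in $Z_t$. By (c), $r_i=1$ at the start of period $\sigma_i$. So $r_i$ changes in some period $t$ with $\sigma_i\le t\le t^*$, and $f_{i-1}\in Z_t$ by (d). The choice of $\tau$ gives $t\le\tau$. By (a) and (C), the vertex of $W_i$ at time $t$ must be $f_i$. As $f_i$ has no outgoing arc, $t=\tau$. We have shown that $f_i\in Z_\tau$ implies $f_{i-1}\in Z_\tau$.

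Going around $\mathbb{Z}_k$, all sinks lie in $Z_\tau$, and we have a walk $W_i$ for every $i$. If $\sigma_i<\sigma_{i+1}$, then $Z_{\sigma_{i+1}}$ contains both $s_{i+1}$ and a vertex of $W_i$ other than $s_i$, contradicting (a) and (C). Hence $\sigma_i\ge\sigma_{i+1}$ for all $i\in\mathbb{Z}_k$, and all $\sigma_i$ have a common value $\sigma$. By (a), the walks form a solution. \qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:sweep}.}
Take $N=(2d+1)k$. If the walk system has a solution, the schedule is stabilizing by Lemma~\ref{lem:complete}. If it has none, then by Lemma~\ref{lem:sound} no play leads from a nonzero register configuration to $\zero$. The register configuration in which only $r_0$ is 1 has two defectors. The theorem now follows from Lemma~\ref{lem:walks}(i). \qed

\section{Two-fold schedulers}\label{sec:twofold}

The constant $K$ above is large. If the period need not split into permutations, and the graph may depend on the instance, two moves per node are enough. By the base-case result, one move per node is not.

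\begin{theorem}\label{thm:twofold}
There is a constant $\Delta$ such that it is PSPACE-complete to decide whether a two-fold schedule on a graph of maximum degree at most $\Delta$ is stabilizing. It is even PSPACE-hard to distinguish stabilizing schedules from those under which a given configuration with one defector can never reach $\zero$.
\end{theorem}

\begin{proof}
We give a second implementation of the program of Section~\ref{sec:reduction}. Each variable $z$ or $z'$ is now a single node. Each register $r_i$ is a leaf attached to a node $h_i$. The rest of the graph is created by the four words below, each use of which introduces its own new nodes.

The nodes $z,z',h_i$, and the nodes $o,w$ below, are called {\em ordinary}. An ordinary node will move only directly after being cleared, so by (F3) it never changes another label. A configuration is now {\em proper} if all labels are 0, except possibly on the registers, on the variables $z$, and on the pairs $v,\lambda$ below, where the two nodes of each pair have equal labels. In a {\em register configuration} only registers can have label 1. We describe the words in a period that starts from a proper configuration.

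\smallskip
\noindent$\op{clear}(u)$. Attach a new leaf to $u$ and let it move twice. Both labels become 0.

\smallskip
\noindent$\op{mix}(a,b)$. Add a node $g$ adjacent to $a$ and $b$, and use the word $g\;g\;\op{clear}(g)$. In its first move $g$ acquires the label of $a$, of $b$, or of its own leaf, which is 0. In its second move it adds this label to one of these three nodes. Then $g$ and its leaf return to 0.

\smallskip
\noindent$\op{copy}(a,b)$. Add a node $o$, and use the word $\op{mix}(a,o)\;\op{mix}(o,b)\;\op{clear}(o)$. The node $o$ starts at 0, so $a$ cannot change from 0 to 1. The node $b$ can change from 0 to 1 only if $a$ was 1 and the first move of the word picked $a$. For either value of $\varepsilon$, luck can obtain the outcome $(p,q+\varepsilon p)$ from the labels $(p,q)$.

\smallskip
\noindent$\op{test}(a,b)$. Add nodes $v,w,\lambda$ and edges $va$, $vw$, $v\lambda$, and use the word
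\[
\begin{array}{l}
v\;\lambda\;\;\op{clear}(a)\;\op{clear}(w)\;\op{copy}(b,w)\;\op{clear}(b)\\
v\;\lambda\;\;\op{clear}(w)\;w\;\op{copy}(w,b)\;\op{clear}(w).
\end{array}
\]
Before each occurrence of $v\,\lambda$ these two nodes have equal labels. After it, both hold the previous label of the partner of $v$, or 0 if that partner was $\lambda$. Let $a,b$ start with labels $p,q$. After the first line, $v$ holds $p$ or 0, $w$ holds $q$ or 0, and $a=b=0$. If $v$ next picks $a$, it passes its label to $a$ and is left with 0 after the move of $\lambda$. Otherwise $a$ stays 0 and $v$ is left with $q$ or 0. When $w$ moves, all its neighbors other than $v$ have label 0, so $b$ finally receives the label of $v$ or 0. Hence the outcome is $(p,0)$, $(0,q)$ or $(0,0)$. Luck obtains $(p,0)$ by letting $v$ pick $a$ twice. It obtains $(0,q)$ by passing $q$ along the route $b,w,v,w,b$.

\smallskip
In stages 1 and 3 of the program we use, for each $i$, the respective words
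\[
r_i\;\;\op{copy}(h_i,s_i)\;\op{clear}(h_i)\qquad\mbox{and}\qquad
\op{copy}(f_i,h_{i+1})\;\;r_{i+1}\;\;\op{clear}(h_{i+1}).
\]
In the first word, the move of $r_i$ copies its label to $h_i$, which was 0. In the second, the move of $r_{i+1}$ adds the label of $h_{i+1}$ to the register. In stages 4 and 6 we replace $\op{add}$ by $\op{copy}$, and stage 7 clears all $z'$.

Every node that is not ordinary now moves exactly twice per period. Every ordinary node $u$ moves at most once and is cleared at least once. After one occurrence of $\op{clear}(u)$, insert the word $u\;\op{clear}(u)$ once or twice, so that $u$ moves exactly twice. The inserted words have no net effect. We obtain a two-fold schedule on a graph with $\Theta(k)$ nodes. Its degrees are bounded because each variable occurs in a bounded number of instructions.

After one period from any initial configuration, the configuration is proper. Indeed, the leaves created by $\op{clear}$ and the nodes $g$ are 0 at the end of their words, and $v,\lambda$ agree at the end of theirs. Outside these words such nodes are picked only by ordinary nodes, which do not change them. The nodes $o,w,h_i,z'$ are cleared after their last use.

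Luck can produce every outcome used in the proof of Lemma~\ref{lem:complete}, so that lemma holds here too. The descriptions of $\op{copy}$ and $\op{test}$ give properties (a)--(d), which are all that the proof of Lemma~\ref{lem:sound} uses about the program. We conclude as for Theorem~\ref{thm:sweep}. \qed
\end{proof}

\section{Speed of convergence}

We first bound the convergence time in the two cases that serve as a benchmark.

\begin{theorem}\label{thm:base}
Fix $\Delta$. On graphs with $n$ nodes, maximum degree at most $\Delta$ and no isolated nodes, the expected convergence time from every initial configuration is $2^{O(n)}$
\begin{enumerate}
\item under every schedule that repeats one permutation, and
\item when a uniformly random edge plays at each step.
\end{enumerate}
\end{theorem}

\begin{proof}
A minimal set of edges covering all nodes is a disjoint union of stars, each with between 1 and $\Delta$ edges. Let $f$ be its number of edges, so that $n/2\le f\le n$.

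(i) The permutation induces a permutation of each star. By the base-case result, luck can bring a star to zero using only partners inside it, and can then keep it there. There are finitely many stars, orders and configurations to consider, so a number $C=C(\Delta)$ of rounds suffices for all stars at once. Hence every block of $C$ rounds ends in $\zero$ with probability at least $\Delta^{-Cn}$.

(ii) For each star fix a word that lists each of its edges twice in a row. Every interleaving of these words leads to $\zero$. Each word has length at most $2\Delta$, so there are at least $(2f)!/(2\Delta)^{2f}\ge(f/(e\Delta))^{2f}$ interleavings. The graph has at most $\Delta f$ edges. Hence every block of $2f$ steps ends in $\zero$ with probability at least $(e\Delta^2)^{-2f}$. \qed
\end{proof}

The schedules of the last two sections can be slower by a full exponential.

\begin{theorem}\label{thm:slow}
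There are constants $K$ and $c>0$ such that, for every sufficiently large $N$, the tree $T_N$ on $n=16N$ nodes has a stabilizing sweep schedule of width $K$ with the following property. The probability of reaching $\zero$ within $2^{2^{cn}}$ steps is
\begin{enumerate}
\item at most $2^{-2^{cn}}$ from a certain configuration with two defectors, and
\item at most $2^{-cn}$ from a uniformly random initial configuration.
\end{enumerate}
The same holds, for infinitely many $n$ and with one defector in (i), for a stabilizing two-fold schedule on a graph with $n$ nodes and bounded degree.
\end{theorem}

Together with Theorem~\ref{thm:upper}(ii), this shows that the worst-case expected convergence time of stabilizing schedules is $2^{2^{\Theta(n)}}$ in both classes.

\begin{proof}
Apply either construction to the walk system of Lemma~\ref{lem:walks}(ii). On $T_N$ take $k=\lfloor N/(2d+1)\rfloor$. In both cases $k\ge c'n$ for a constant $c'>0$, and the schedule is stabilizing by Lemma~\ref{lem:complete}. Put $L=2^k$.

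Say that an execution of $\op{add}$ is {\em open} if $\varepsilon=1$, and that an execution of $\op{copy}(a,b)$ is open if its first move picks $a$. This depends only on the partner choices in that execution and has probability at most $1/2$. An execution that is not open cannot change its second argument from 0 to 1. Call a period open if, in its stage 4, the instruction for some arc of $D_0$ is open. As $D_0$ has at most $d^2$ arcs, periods are open independently with probability at most $\rho=1-2^{-d^2}$.

Let $t^*=\lfloor\rho^{-L/2}\rfloor$, and let $E$ be the event that the first $t^*$ periods include $L$ consecutive open ones. This event does not depend on the initial configuration, and
\[
\Pr[E]\le t^*\rho^{L}\le\rho^{L/2}.
\]

Suppose that a nonzero register configuration reaches $\zero$ within $t^*$ periods. Lemma~\ref{lem:sound} gives a solution of length $\tau-\sigma\ge L$. For $\sigma\le t<\tau$ the set $Z_{t+1}$ contains a vertex $z\ne s_0$ of $D_0$. The variable $z'$ must have changed from 0 to 1 in stage 4 of period $t$, so that period is open. Thus $E$ occurs. Hence, outside $E$, no nonzero register configuration reaches $\zero$ within $t^*$ periods.

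Now fix partner choices for which $E$ fails. The map that sends the initial configuration to the configuration after $t^*$ periods is linear on $\mathbb{Z}_2^n$. The register configurations form a subspace of dimension $k$ that meets its kernel only in $\zero$. So the kernel has dimension at most $n-k$, and a uniformly random configuration lies in it with probability at most $2^{-k}$.

The probability of reaching $\zero$ within $t^*$ periods is therefore at most $\rho^{L/2}$ from the configuration in which only $r_0$ is 1. From a random configuration it is at most $\rho^{L/2}+2^{-k}$. Since $L\ge2^{c'n}$, both claims hold for any $0<c<c'$ and all large $n$. \qed
\end{proof}

\section{Discussion of Results and Conclusions}

Our results limit the possible extensions of the base-case result in three ways.
\begin{enumerate}
\item {\bf Characterizing the schedulers.} Every 1-fair node schedule is stabilizing. For 2-fair periodic schedules, no necessary and sufficient condition can be checked in polynomial time unless $\mathrm{P}=\mathrm{PSPACE}$. Unless $\mathrm{NP}=\mathrm{PSPACE}$, neither convergence nor its failure always has a certificate that can be checked in polynomial time.
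\item {\bf The scheduler-luck method.} Against one permutation, on a graph of bounded degree, luck wins in a bounded number of rounds. Against the schedules of Theorem~\ref{thm:slow} it still wins, but by Lemma~\ref{lem:sound} it needs $2^{\Omega(n)}$ periods from some configurations.
\item {\bf The role of random partners.} Letting agents choose their own partners is what restores convergence in \cite{IMR}. It is also what makes convergence hard to decide, since a periodic schedule of edges is decided by a nilpotency test.
\end{enumerate}

These are worst-case statements. Our graphs have many leaves and no perfect matching, and some such restriction is unavoidable in view of the positive results of \cite{IMR}. We have not tried to minimize the width $K$, and we do not know its smallest possible value. Example~\ref{ex:star} shows that two alternating permutations can prevent convergence. Whether two permutations already give PSPACE-hardness, or doubly exponential convergence time, remains open.

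\end{document}
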